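# Optimal Sample Sizes for Independent-Site Importance Sampling of Dependent-Site Sequence Evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transition probabilities of context-dependent substitution models can be estimated by drawing a path independently at each site and reweighting. For models with bounded positive rates, bounded-degree dependence and bounded divergence time, we give upper and lower bounds of matching order on the log sample size of the *best* such proposal. For translation-invariant, finite-range dependent models on a ring of $n$ sites, and data generated by the model with about $r$ mutations, the bounds yield a dichotomy. The log sample size has order $r^2/n$, unless the rates are those of an independent-site model tilted by a potential. In that case it has order $r^3/n^2$ for the best bounded-rate independent-site model fixed in advance, and order $r^4/n^3$ for the best data-dependent proposal with independent sites. We also obtain worst-case bounds, and the exact leading constant for the JC69+CpG model at small divergence times.

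## 1. Introduction

### 1.1 Problem

Let a sequence of $n$ letters from an alphabet $\mathscr A$ of size $a$ evolve as a continuous-time Markov chain $X(t)$ in which one letter changes at a time. In an *independent site model* (ISM), site $i$ changes from $u$ to $b$ at a rate $\gamma_i(b;u)$. In a *dependent site model* (DSM), this rate is multiplied by a factor $\phi$ that depends on a few other sites. Phylogenetic likelihoods are built from the probabilities
$$p=\Pr(X(T)=y\mid X(0)=x),$$
which factor over sites under an ISM but not under a DSM.

Mathews and Schmidler [10] estimate $p$ by reweighting endpoint-conditioned ISM paths. If $x$ and $y$ differ at $r$ sites, they bound the relative second moment of the weights by $\phi_\star^{2r}\exp\{O(rT+nT^2)\}$, where $\phi_\star=\max\phi/\min\phi$. The second factor is bounded when $T=O(r/n)$ and $r^2\le n$. For one family of sequence pairs under a CpG model, they show that the KL divergence from their proposal has order $r$. This gives a lower bound on the sample size provided that the log weights concentrate. They ask whether the condition $r^2\le n$ can be relaxed, and suggest using the order of the observed mutations to build better proposals.

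Their later sequential Monte Carlo (SMC) bounds [11] reduce the exponential dependence on $r$ but still assume $r=O(n^{1/2})$. Li, Wiehe and Schmidler [9] extend both methods to trees, and report small effective sample sizes for importance sampling.

Here we determine how far the importance sampler can be improved by changing the proposal. We allow every proposal with independent sites, including those that are non-Markov or tuned to $x$ and $y$. Under the boundedness conditions of Assumption 1 below, the answer is governed by two local quantities. The first measures whether two substitutions prefer one order to the other. The second measures whether their effects on the total mutation rate are additive. For data generated by the model, there are three consequences.

- If order preferences of fixed strength occur at a positive fraction of sites, the sample size can stay bounded exactly when $r=O(n^{1/2})$. Allowing an arbitrary joint proposal on the mutated sites extends this range to $r=O(n^{2/3})$ and no further.
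- There are no order preferences exactly when the multipliers can be written as $e^{U(z)-U(z')}$ for a jump $z\to z'$. This is the form used in structure-based protein models [12, 13]. The sampler of [10] then works up to $r=O(n^{2/3})$, and an explicit ISM computed from $x$ works up to $r=O(n^{3/4})$.
- No model with dependence of fixed strength at a positive fraction of sites allows a bounded sample size beyond $n^{3/4}$ with independent-site proposals. This follows from a rigidity theorem: the two local quantities cannot both be small unless the model is nearly an ISM.

The lower bounds concern importance sampling. They do not apply to SMC or to other algorithms.

Our two local quantities are functions of the *reciprocal characteristics* that, by Conforti and Léonard [4], determine the bridges of a Markov chain. Chiarini, Cipriani and Conforti [2] give upper bounds on distances between certain random walk bridges. We need two-sided bounds, uniform in the dimension, on the distance from a bridge to all product laws. Our proposal refines the familiar device of replacing neighbouring paths by fixed ones [3]. We pass from divergences to sample sizes in the spirit of Chatterjee and Diaconis [1], using fractional moments so that no concentration hypothesis is needed.

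Section 2 fixes notation, Section 3 states the results, Section 4 proves them and treats the CpG model, and Section 5 concludes. Four supporting lemmas are proved in the Appendix.

## 2. Background and Notation

### 2.1 Notation

Write $z^{ib}$ for the sequence $z$ with its $i$th letter replaced by $b$. For $b\ne z_i$, let $q(z,z^{ib})$ be the DSM rate. The exit rates are $\Lambda_i(z)=\sum_{b\ne z_i}q(z,z^{ib})$ and $\Lambda=\sum_i\Lambda_i$. The following assumption is in force throughout.

**Assumption 1.** The rates at site $i$ depend only on the letters in a context $\mathcal C_i\ni i$. Each context has at most $k+1$ sites, and each site lies in at most $k+1$ contexts. All rates lie in $[1/B,B]$, and $0<T\le B$.

Contexts need not be contiguous, and rates may vary between sites. The symbols $c$ and $C$ denote positive constants that depend only on $a,k,B$ and may change between occurrences.

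Write $i\sim j$ if distinct sites $i,j$ share a context. This defines a graph of bounded degree. For a site or edge $e$, let $\mathcal N_e$ consist of $e$ and its neighbours, and let $\partial e=\mathcal N_e\setminus e$. A family of sites or edges is *separated* if the sets $\mathcal N_e$ are pairwise disjoint. By greedy colouring, the sites, and likewise the edges, split into at most $C$ separated families.

Let $\mathcal S=\{i:x_i\ne y_i\}$ and $r=|\mathcal S|$, and let $r_2$ be the number of edges inside $\mathcal S$. Put $u_i=1$ for $i\in\mathcal S$ and $u_i=T^2$ otherwise.

A path $\mathcal P=(\mathcal P_1,\dots,\mathcal P_n)$ from $x$ to $y$ has $m_i$ jumps at site $i$. Densities are taken with respect to the product, over sites, of Lebesgue measure on ordered jump times and counting measure on jump numbers and letters. The DSM path density is
$$P(\mathcal P)=\prod_{i=1}^n\Big[e^{-\int_0^T\Lambda_i(X(t))\,dt}\prod_{t:\ i\text{ jumps at }t}q(X(t-),X(t))\Big].\tag{1}$$
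Its integral is $p$, and $\pi=P/p$ is the endpoint-conditioned law. The $i$th factor involves only the paths in $\mathcal C_i$.

### 2.2 Importance Sampling

A *proposal* is a positive probability density $\mu$ on paths from $x$ to $y$. Independent draws from $\mu$ give the estimator
$$\hat p=\frac1N\sum_{l=1}^N\frac{P(\mathcal P^{(l)})}{\mu(\mathcal P^{(l)})}.$$
Fix $\epsilon\in(0,1/2]$. Let $N^\star(\mu)$ be the least $N$ for which $|\hat p-p|\le\epsilon p$ with probability at least $3/4$, and define
$$N_{\rm ind}=\min\{N^\star(\mu):\ \mu=\mu_1\times\dots\times\mu_n\}.$$
The factors $\mu_i$ may depend arbitrarily on the model, $x$, $y$ and $T$.

Write $I_\alpha(\pi,\mu)=\int\pi^\alpha\mu^{1-\alpha}$ and $L^2(\pi,\mu)=I_2(\pi,\mu)$.

**Lemma 1.** *For $0<s<1$,*
$$2\Big(\frac{3}{8I_{1-s}(\pi,\mu)}\Big)^{1/s}\le N^\star(\mu)\le\Big\lceil\big(16\epsilon^{-2}I_{1+s}(\pi,\mu)\big)^{1/s}\Big\rceil .$$
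*Moreover, $\tfrac14I_{1/2}(\pi,\mu)^{-2}\le N^\star(\mu)\le4\epsilon^{-2}L^2(\pi,\mu)$.*

### 2.3 Measures of Dependence

For $i\ne j$, $b\ne z_i$ and $b'\ne z_j$, let $z''=(z^{ib})^{jb'}$ and define
$$\kappa_{ij}(z,b,b')=\log\frac{q(z,z^{ib})\,q(z^{ib},z'')}{q(z,z^{jb'})\,q(z^{jb'},z'')},\tag{2}$$
$$\eta_{ij}(z,b,b')=\Lambda(z'')-\Lambda(z^{ib})-\Lambda(z^{jb'})+\Lambda(z).$$
Both vanish unless $e=\{i,j\}$ is an edge. Both are bounded by $C$ and depend on $z$ only through $\mathcal N_e$. Without arguments, $\kappa_{ij}=\kappa_e$ and $\eta_{ij}=\eta_e$ denote their largest absolute values.

The strength of dependence at site $i$ is
$$d_i=\max\Big\{\log\frac{q(z,z^{ib})}{q(w,w^{ib})}:\ z_i=w_i\ne b\Big\}.$$
Set
$$K=\sum_e\kappa_e^2,\qquad H=\sum_e\eta_e^2,\qquad D=\sum_id_i^2,\qquad\omega_e=\kappa_e^2+T^2\eta_e^2.$$
Thus $D=0$ exactly for ISMs, and $K,H,D\le Cn$.

**Definition.** A DSM is a *potential model* over the ISM $\gamma$ if, for some function $U$ on $\mathscr A^n$,
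$$q(z,z^{ib})=\gamma_i(b;z_i)\,e^{U(z)-U(z^{ib})}.$$

## 3. Main Results

Several results concern data generated by the model. In these, $\delta\in(0,1)$ is arbitrary and probabilities refer to the data.

**Assumption 2.** The sequence $x$ is random, and each letter has conditional probability at least $1/B$ at each site given all other sites. Given $x$, the sequence $y$ is distributed as $X(T)$ under the DSM.

Uniform $x$ qualifies when $B\ge a$. Under Assumption 2, the mean of $r$ has order $nT$.

**Theorem 1.** *Let $R=T^2K+T^4H$. Under Assumption 2, with probability at least $1-2\delta$,*
$$\frac\delta4\,e^{cR}\le N_{\rm ind}\le4\epsilon^{-2}\delta^{-C}e^{CR}.$$
*The upper bound is attained by a time-homogeneous ISM whose rates depend on the data only through $x$.*

One might hope to design a strongly dependent model for which $K$ and $H$ are both small. The next result rules this out.

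**Theorem 2.** *We have $cD\le K+H\le CD$. Furthermore, $K=0$ if and only if the DSM is a potential model, and the underlying ISM can then be chosen with rates in $[1/B,B]$.*

In particular, $R\ge cT^4D$ for every model. We next consider ISMs chosen before seeing the data, as in [10].

**Theorem 3.** *Let $\mu$ be the endpoint-conditioned law of an ISM whose rates lie in $[1/B,B]$ and do not depend on the data.*

*(i) For all $x,y$, we have $\log L^2(\pi,\mu)\le C(r_2+rT+nT^2)$. If the DSM is a potential model over this ISM, then $\log L^2(\pi,\mu)\le C(rT^2+nT^4)$.*

*(ii) Under Assumption 2, $N^\star(\mu)\ge\frac\delta4e^{cT^3D}$ with probability at least $1-\delta$.*

The first bound in (i) is a form of Theorem 3 of [10], included for comparison. For worst-case data we have the following.

**Theorem 4.** *There is $c_0=c_0(a,k,B)>0$ such that, if $2\le r\le c_0n$ and $T\le Br/n$, then*
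$$\tfrac14e^{cM_r}\le\max_{x,y:\ |\mathcal S|=r}N_{\rm ind}\le4\epsilon^{-2}e^{CM_r},$$
*where $M_r$ is the largest sum of $\omega_e$ over at most $r$ edges.*

**Corollary 1.** *Consider models indexed by $n$, with $a,k,B,\epsilon$ fixed, and put $\bar r=nT$. The log sample sizes have the following orders.*

| Model | Best fixed ISM, model data | Best product proposal, model data | Best product proposal, worst data |
|---|---|---|---|
| $K=\Theta(n)$ | $\bar r^2/n$ | $\bar r^2/n$ | $\bar r$ |
| $K=0,\ D=\Theta(n)$ | $\bar r^3/n^2$ | $\bar r^4/n^3$ | $\bar r^3/n^2$ |

*Here fixed ISMs are as in Theorem 3, model data satisfy Assumption 2, and worst data have $r=\bar r\in[2,c_0n]$. If an entry is bounded, the sample size is bounded in probability. If it diverges, the log sample size has that order with probability tending to one.*

When one finite-range rate function is used at every site of a ring, $K/n$ and $D/n$ are constant for large $n$. Such a model is therefore an ISM or belongs to exactly one row of the table.

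We can also identify the leading constant. Call a connected component of the graph induced on $\mathcal S$ an *island*, and let $\mathcal I$ be the set of two-site islands. Define
$$J(\kappa)=1+\log\cosh\frac\kappa2-\frac\kappa2\coth\frac\kappa2,\qquad J(0)=0,$$
$$\mathcal J=\sum_{\{i,j\}\in\mathcal I}J\big(\kappa_{ij}(x,y_i,y_j)\big),\qquad\xi_0=T|\mathcal I|+(r_2-|\mathcal I|)+rT^2+nT^4 .$$
The function $J$ is even, and positive away from zero.

**Theorem 5.** *For all $x,y$, with $\xi=\xi_0+\log(1/\epsilon)$,*
$$|\log N_{\rm ind}-\mathcal J|\le C\Big(\xi+\sqrt{\xi|\mathcal I|}\Big).$$

Finally, let $N_{\rm split}$ be the minimum of $N^\star(\mu)$ over proposals under which the paths on $\mathcal S$ are independent of the paths off $\mathcal S$. This class includes every ISM reweighted by a function of the order of the observed mutations.

**Theorem 6.** *Under Assumption 2, with probability at least $1-2\delta$,*
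$$\frac\delta4\,e^{cTR}\le N_{\rm split}\le4\epsilon^{-2}\delta^{-C}e^{CnT^3}.$$

When $K=\Theta(n)$, both exponents have order $\bar r^3/n^2$.

## 4. Proofs of Main Results

### 4.1 Approach

For the upper bounds, we remove from the log weight all terms that telescope along the path or can be absorbed into single-site laws. What remains is a sum of local terms controlled by $\kappa$ and $\eta$. For the lower bounds, we condition on all paths outside a separated family of edges. The edges become independent, and on each one we bound the distance to a product law.

A family of random variables is *local* if at most $C$ members are attached to each site, and each depends only on coordinates within graph distance 3 of its site.

**Lemma 2.** *Suppose that under $\rho$ the sites are independent, except that the two ends of each of some disjoint edges may be coupled. Let $(F_l)$ be a local family.*

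*(i) If $0\le F_l\le C$, then $\sum_lF_l\le C\sum_l\mathbb E_\rho F_l+\log(1/\delta)$ with probability at least $1-\delta$.*

*(ii) If $\pi\propto\rho\exp(\sum_lF_l)$ and $1\le\alpha\le4$, then $\log I_\alpha(\pi,\rho)\le C\sum_l\mathbb E_\rho[F_l^2e^{C|F_l|}]$.*

The next lemma is a version of the jump-count estimates in [10, Appendix A].

**Lemma 3.** *Let $\mu$ be the endpoint-conditioned law of an ISM with rates in $[c,C]$, and fix $\theta\ge0$. Then $\mathbb E_\mu[e^{\theta m_i};m_i\ge2]$ is at most $C_\theta T$ for $i\in\mathcal S$, and at most $C_\theta T^2$ otherwise. Consequently, $\mathbb E_\mu[e^{\theta m_i};m_i\ge1]\le C_\theta u_i$.*

Under Assumption 2 we use the graphical construction of Harris [5]. Give each site $i$ and letter $b$ an independent Poisson clock of rate $B$, whose rings carry uniform marks in $[0,B]$. A ring changes the current state $z$ to $z^{ib}$ if $b\ne z_i$ and its mark is at most $q(z,z^{ib})$. Call a ring *forcing* if its mark is at most $1/B$. Given $(x,y)$, the resulting path has law $\pi$.

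Let $\beta_i$ indicate that some clock at site $i$ rings in $[0,T]$. The $\beta_i$ are independent, and
$$\mathbf 1\{i\in\mathcal S\}\le\beta_i,\qquad\mathbb E\beta_i\le CT.\tag{3}$$

### 4.2 Proof of Theorem 1

Freeze the contexts at $x$ by setting $\bar q(z,z^{ib})=q(x^{iz_i},x^{ib})$.

**Lemma 4.** *There are functions $U,G_i,W_i$ such that*
$$q(z,z^{ib})=\bar q(z,z^{ib})\exp\{U(z)-U(z^{ib})+G_i(z,b)\},$$
$$\Lambda(z)=\Lambda(x)+\sum_i\{\Lambda(x^{iz_i})-\Lambda(x)\}+\sum_iW_i(z).$$
*The functions $G_i$ and $W_i$ depend only on letters within distance 2 of $i$, and*
$$|G_i(z,b)|\le3\sum_{j\sim i}\kappa_{ij}\mathbf 1\{z_j\ne x_j\},\qquad|W_i(z)|\le\sum_{j\sim i}\eta_{ij}\mathbf 1\{z_i\ne x_i,\ z_j\ne x_j\}.$$

*Proof.* For a walk $\mathsf w$ made of single substitutions, let $\ell(\mathsf w)$ be the sum of $\log(q/\bar q)$ over its steps. Exchanging consecutive steps at distinct sites $i,j$ preserves the product of the $\bar q$, so it changes $\ell$ by a value of $\pm\kappa_{ij}(\cdot)$.

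Let $\mathsf w_z$ be the walk from $x$ to $z$ that changes each differing site once, in increasing order. Put $U(z)=-\ell(\mathsf w_z)$. The first identity then holds with
$$G_i(z,b)=\ell(\mathsf w_z\text{ followed by }z\to z^{ib})-\ell(\mathsf w_{z^{ib}}).\tag{4}$$
These two walks have at most three steps at site $i$ between them. Move those steps to the front of their walks, keeping their order. There they contribute zero to $\ell$, and the remaining parts of the two walks coincide.

Hence $G_i$ is a sum of at most three values of $\pm\kappa_{ij}(\cdot)$ for each $j\sim i$ with $z_j\ne x_j$. Off site $i$, each is evaluated at the letters of $z$ before $j$ and the letters of $x$ from $j$ on. This gives both the bound and the locality.

Next let $z^{[i]}=(z_1,\dots,z_i,x_{i+1},\dots,x_n)$ and
$$W_i(z)=\Lambda(z^{[i]})-\Lambda(z^{[i-1]})-\Lambda(x^{iz_i})+\Lambda(x).$$
Summing over $i$ gives the second identity. If $z_i=x_i$ then $W_i=0$. Otherwise $W_i$ telescopes into one value of $\eta_{ij}(\cdot)$ for each $j<i$ with $z_j\ne x_j$. ∎

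We now construct the proposal. Let $\mathbf M_i$ be the $a\times a$ matrix with entries
$$\mathbf M_i(u,b)=q(x^{iu},x^{ib})\quad(u\ne b),\qquad\mathbf M_i(u,u)=\Lambda(x)-\Lambda(x^{iu}).$$
By the Perron–Frobenius theorem, $\mathbf M_ih_i=\alpha_ih_i$ for a positive vector $h_i$. Let $\mu^x$ be the endpoint-conditioned law of the ISM with rates
$$\gamma_i^x(b;u)=\mathbf M_i(u,b)\,h_i(b)/h_i(u).$$
It can be sampled by standard methods [7]. Its exit rate from $u$ is $\alpha_i+\Lambda(x^{iu})-\Lambda(x)$, which is at most $C$ because the entries of $\mathbf M_i$ are bounded. Also $\gamma_i^x(b;u)\gamma_i^x(u;b)\ge B^{-2}$. All its rates therefore lie in $[c,C]$.

**Proposition 1.** *For all $x,y$,*
$$\log L^2(\pi,\mu^x)\le C\sum_{e=\{i,j\}}\omega_eu_iu_j.$$

*Proof.* Insert Lemma 4 into (1). The terms involving $U$ and $h_i$ telescope to constants. Thus $\pi\propto\mu^x\exp(\sum_iF_i)$ for the local family
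$$F_i=\sum_{t:\ i\text{ jumps at }t}G_i(X(t-),X_i(t))-\int_0^TW_i(X(t))\,dt.\tag{5}$$
By Lemma 4,
$$|F_i|\le3m_i\sum_{j\sim i}(\kappa_{ij}+T\eta_{ij})\mathbf 1\{m_j\ge1\}\le Cm_i.$$
Independence and Lemma 3 give
$$\mathbb E_{\mu^x}[F_i^2e^{C|F_i|}]\le C\sum_{j\sim i}\omega_{ij}u_iu_j.\tag{6}$$
Apply Lemma 2(ii). ∎

In particular, if $r_2=0$ and $T=O(r/n)$, then $O(\epsilon^{-2})$ samples suffice up to $r=O(n^{2/3})$ under any DSM satisfying Assumption 1. The next proposition is the matching tool for lower bounds.

**Proposition 2.** *Let $\mathcal M$ be a separated family of edges. For each $e=\{i,j\}\in\mathcal M$, suppose that $i\in\mathcal S$, and choose $b'\ne x_j$ with $y_j\in\{x_j,b'\}$. Put*
$$\omega_e'=\kappa_{ij}(x,y_i,b')^2+T^2\eta_{ij}(x,y_i,b')^2.$$
*Let $L$ be a set of sites containing exactly one end of each edge in $\mathcal M$. If the paths on $L$ and off $L$ are independent under $\mu$, then*
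$$I_{1/2}(\pi,\mu)^2\le\mathbb E_\pi\exp\Big(-c\sum_{e\in\mathcal M}u_j\,\omega_e'\,\mathbf 1\{\text{no jump on }\partial e\}\Big).$$

*Proof.* Let $O$ be the set of sites not covered by $\mathcal M$, and put $\mathcal A=I_{1/2}(\pi(\cdot\mid\mathcal P_O),\mu(\cdot\mid\mathcal P_O))$. By Cauchy–Schwarz,
$$I_{1/2}(\pi,\mu)^2=\Big(\int\sqrt{\pi_O\mu_O}\,\mathcal A\Big)^2\le\mathbb E_\pi\mathcal A^2.\tag{7}$$
No context meets two members of $\mathcal M$. By (1), $\pi(\cdot\mid\mathcal P_O)$ is therefore a product of densities $\pi_e(\mathcal P_i,\mathcal P_j)$.

View $\sqrt{\pi_e}$ as an integral kernel. Its Hilbert–Schmidt norm is one; call its operator norm $\sigma_e$. The function $\sqrt{\mu(\cdot\mid\mathcal P_O)}$ is a product of two unit vectors, one on $L$ and one off $L$. Operator norms multiply under tensor products, so $\mathcal A\le\prod_e\sigma_e$.

By the singular value decomposition, $1-\sigma_e^2$ is the squared $L^2$ distance from $\sqrt{\pi_e}$ to the functions of the form $f(\mathcal P_i)f'(\mathcal P_j)$. It remains to show that this is at least $cu_j\omega_e'$ when $\partial e$ has no jump.

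In that case every context meeting $e$ agrees with $x$ outside $e$. Let $z(t)$ be $x$ with the letters on $e$ replaced by their current values. Then
$$\pi_e\propto\Big[\prod_{\text{jumps on }e}q(z(t-),z(t))\Big]\exp\Big(-\int_0^T\{\Lambda(z(t))-\Lambda(x)\}\,dt\Big).\tag{8}$$
The exponent is bounded. Summing over jump counts shows that the normalizing constant has order $T^2$ if $j\in\mathcal S$, and order $T$ otherwise.

Restrict to paths on which $i$ jumps once, at time $Ts$, and $j$ first jumps to $b'$ at time $Tt$, where $s,t<1/2$. If $j\in\mathcal S$, allow no other jump. If $j\notin\mathcal S$, allow only its return to $x_j$, at a time $Tt'$ with $t'>1/2$.

In these rescaled coordinates, with $t'$ fixed in the second case, the density is $u_jg(s,t)$ with $c\le g\le C$. By (8),
$$\log g(s,t)=\text{an affine function of }(s,t)+\kappa\mathbf 1\{s<t\}+T\eta\max(s,t),\tag{9}$$
where $\kappa$ and $\eta$ are evaluated at $(x,y_i,b')$. Lemma 5 below completes the proof, after integrating over $t'$ in the second case. ∎

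**Lemma 5.** *If $c\le g\le C$ on $(0,1/2)^2$ and (9) holds, then for all square-integrable $f,f'$,*
$$\iint\big(\sqrt{g(s,t)}-f(s)f'(t)\big)^2\,ds\,dt\ge c(\kappa^2+T^2\eta^2).$$

*Proof of Theorem 1.* By (3), $\omega_eu_iu_j\le\omega_e(\beta_i+T^2)(\beta_j+T^2)$. The right sides form a bounded local family with total mean at most $CR$. Lemma 2(i), Proposition 1 and Lemma 1 give the upper bound.

For the lower bound, let $A=A(x,y)$ be the supremum of $I_{1/2}(\pi,\mu)$ over product proposals. For each edge $e=\{i,j\}$ fix a *witness* $(z,b,b')$ at which $\kappa_{ij}(\cdot)^2+T^2\eta_{ij}(\cdot)^2\ge\omega_e/2$. Choose a separated family $\mathcal M$ with $T^2\sum_{e\in\mathcal M}\omega_e\ge cR$.

Let $\mathcal G_e$ be the event that $x=z$ on $\mathcal N_e$, and that the only rings on $\mathcal N_e$ are one forcing ring for $(i,b)$ and one for $(j,b')$. On this event the data agree with the witness and $\partial e$ has no jump. The event depends only on the letters and clocks on $\mathcal N_e$. Given all other letters and clocks, its probability is at least $cT^2$.

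Apply Proposition 2 to those edges of $\mathcal M$ at which the data agree with the witness, and average over the data. Integrating out one edge at a time and using $\omega_e\le C$, we get
$$\mathbb EA^2\le\mathbb E\exp\Big(-c\sum_{e\in\mathcal M}\omega_e\mathbf 1_{\mathcal G_e}\Big)\le\prod_{e\in\mathcal M}(1-cT^2\omega_e)\le e^{-cR}.\tag{10}$$
Markov's inequality and Lemma 1 finish the proof. ∎

### 4.3 Proof of Theorem 2

In a potential model, the numerator and denominator of (2) agree, so $K=0$. Conversely, if $K=0$, apply Lemma 4 with any fixed reference sequence $x$. All $G_i$ vanish, so the DSM is a potential model over the ISM $\bar q$, whose rates lie in $[1/B,B]$.

By (2), $\kappa_{ij}\le d_i+d_j$. Changing a site other than $l$ changes each rate at $l$ by at most $Bd_l$, so $\eta_{ij}\le C\sum_{l:\,i,j\in\mathcal C_l}d_l$. Squaring and summing gives $K+H\le CD$.

For the reverse inequality, fix $i$ and put $\bar\kappa=\sum_{j\sim i}\kappa_{ij}$ and $\bar\eta=\sum_{j\sim i}\eta_{ij}$. It suffices to prove
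$$d_i\le B\bar\eta+8aB^2\bar\kappa .\tag{11}$$
We use a maximum principle. Write sequences as $(u,\zeta)$, where $u$ is the letter at $i$. Let $q_\zeta(u,v)$ be the rate of $u\to v$ at $i$ in the background $\zeta$. Choose $u\ne v$ and $\zeta,\zeta'$ with $\log\{q_\zeta(u,v)/q_{\zeta'}(u,v)\}=d_i$. Then $\zeta$ maximizes the rate of $u\to v$, and $\zeta'$ minimizes it. Consider
$$\Xi=\Lambda(u,\zeta)-\Lambda(v,\zeta)-\Lambda(u,\zeta')+\Lambda(v,\zeta').$$
Changing $\zeta'$ into $\zeta$ one site at a time shows that $\Xi\le\bar\eta$. We bound $\Xi$ below term by term, using the fact that rates with $\log(q_1/q_2)\le\theta$, where $\theta\ge0$, satisfy $q_1-q_2\le B\theta$.

*Substitutions at $j\ne i$.* Let $\zeta\to\zeta^*$ be such a substitution. By (2) and the maximality of $\zeta$,
$$\log\frac{q((v,\zeta),(v,\zeta^*))}{q((u,\zeta),(u,\zeta^*))}\le\kappa_{ij}+\log\frac{q_{\zeta^*}(u,v)}{q_\zeta(u,v)}\le\kappa_{ij}.$$
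It therefore contributes at least $-B\kappa_{ij}$ to $\Lambda(u,\zeta)-\Lambda(v,\zeta)$. By the minimality of $\zeta'$, each substitution at $j$ likewise contributes at least $-B\kappa_{ij}$ to $\Lambda(v,\zeta')-\Lambda(u,\zeta')$. These contributions to $\Xi$ total at least $-2aB\bar\kappa$.

*Substitutions at $i$.* Put $\Delta(b,b')=\log\{q_\zeta(b,b')/q_{\zeta'}(b,b')\}\le d_i$. Fix a walk from $\zeta'$ to $\zeta$ that changes each site at most once. Let $\Gamma(b)$ be the sum of its log rates when site $i$ is held at $b$. Moving a step $b\to b'$ from the start of the walk to its end gives
$$|\Delta(b,b')-\Gamma(b')+\Gamma(b)|\le\bar\kappa.$$
Thus $\Gamma(v)-\Gamma(u)\ge d_i-\bar\kappa$, while no two values of $\Gamma$ differ by more than $d_i+\bar\kappa$. Hence $\Gamma(u)-2\bar\kappa\le\Gamma(b)\le\Gamma(v)+2\bar\kappa$ for every $b$, and so
$$\Delta(u,b)\ge-3\bar\kappa\quad(b\ne u),\qquad\Delta(v,b)\le3\bar\kappa\quad(b\ne v).$$
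The contribution of site $i$ to $\Xi$ is
$$\sum_{b\ne u}\{q_\zeta(u,b)-q_{\zeta'}(u,b)\}+\sum_{b\ne v}\{q_{\zeta'}(v,b)-q_\zeta(v,b)\}.$$
Every term is at least $-3B\bar\kappa$, and the term for $u\to v$ is at least $(e^{d_i}-1)/B\ge d_i/B$. Altogether $\bar\eta\ge\Xi\ge d_i/B-8aB\bar\kappa$, which is (11). ∎

### 4.4 Proofs of Theorems 3 and 4 and Corollary 1

*Proof of Theorem 3.* Let $\phi=q/\gamma$. Let $V_i$ be $\Lambda_i$ minus the ISM exit rate of site $i$, and put $V=\sum_iV_i$.

(i) We have $\pi\propto\mu\exp\sum_i(F_i'+F_i'')$, where
$$F_i'=\sum_{\text{jumps at }i}\log\phi-\mathbf 1\{i\in\mathcal S\}\log\phi(x,x^{iy_i}),\qquad F_i''=-\int_0^T\{V_i(X(t))-V_i(x)\}\,dt.$$
The first term satisfies $|F_i'|\le Cm_i$. It vanishes unless $m_i\ge2$, or $i$ and a neighbour both jump. The second satisfies $|F_i''|\le CT$ and vanishes unless a site in $\mathcal C_i$ jumps.

By Lemma 3, the $F_i'$ contribute at most $C(r_2+rT+nT^2)$ to the bound in Lemma 2(ii), and the $F_i''$ contribute at most $C(rT^2+nT^4)$. For a potential model over $\gamma$, the sum $\sum_iF_i'$ is constant and can be omitted.

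(ii) Put $\tau_i=\max_{z,b}|V(z^{ib})-V(z)|$, and fix a maximizer $(z,b)$. The ISM exit rate is additive over sites, so $\eta_{ij}\le2\tau_i$. There is thus a separated family $\mathcal M$ of sites with $\sum_{i\in\mathcal M}\tau_i^2\ge cH$.

Use (7) with this family. Both conditional laws are now products, so $\mathcal A=\prod_i\mathcal A_i$, where $\mathcal A_i\le1$ is the corresponding single-site integral.

Suppose that $x=z$ on $\mathcal N_i$, that $y_i=b$, and that $\partial i$ has no jump. On paths with one jump, at time $Ts$, let $g(s)$ and $g_0(s)$ be the two conditional densities. As in (8), both lie in $[c,C]$, and $\log(g/g_0)$ is affine with slope $\pm T\tau_i$. Hence
$$2(1-\mathcal A_i)\ge\int_0^1(\sqrt g-\sqrt{g_0})^2\,ds\ge cT^2\tau_i^2 .$$
This situation occurs whenever $x=z$ on $\mathcal N_i$ and the only ring there is a forcing ring for $(i,b)$. That event has conditional probability at least $cT$.

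Arguing as in (10) gives $\mathbb EI_{1/2}(\pi,\mu)^2\le e^{-cT^3H}$. By (10) itself, the same mean is at most $e^{-cT^2K}$. By Theorem 2 it is therefore at most $e^{-cT^3D}$. Apply Markov's inequality and Lemma 1. ∎

*Proof of Theorem 4.* At most $Cr$ edges meet $\mathcal S$, and $\sum_e\omega_e\le C(n/r)M_r$. Proposition 1 gives
$$\log L^2(\pi,\mu^x)\le CM_r+CT^4(n/r)M_r\le CM_r,\tag{12}$$
which proves the upper bound.

The edges attaining $M_r$ split into at most $C$ separated families, each with at most $r/2$ edges. One of them, $\mathcal M$, has weight $\Omega=\sum_{e\in\mathcal M}\omega_e\ge cM_r$. For each $e\in\mathcal M$, choose $x$ on $\mathcal N_e$ and $y$ on $e$ to agree with its witness, and set $y=x$ on $\partial e$. Place the other $r-2|\mathcal M|$ mutations outside these neighbourhoods. There is room if $c_0$ is small.

Let $Y=\sum_{e\in\mathcal M}\omega_e\mathbf 1\{\text{some jump on }\partial e\}$. By Proposition 2, $A^2\le e^{-c_1\Omega}\,\mathbb E_\pi e^{c_1Y}$ for a constant $c_1>0$. Under $\mu^x$, the indicators in $Y$ are independent and have means at most $CT^2$. For $\theta\ge1$, Jensen's inequality, Cauchy–Schwarz and (12) give
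$$\mathbb E_\pi e^{c_1Y}\le\Big(L^2(\pi,\mu^x)\,\mathbb E_{\mu^x}e^{2\theta c_1Y}\Big)^{1/(2\theta)}\le\exp\{(C/\theta+C_\theta T^2)\Omega\}.$$
Choose $\theta$ large and then $c_0$ small, recalling that $T\le Bc_0$. Then $A^2\le e^{-c_1\Omega/2}$, and Lemma 1 applies. ∎

*Proof of Corollary 1.* In the second row, $H=\Theta(n)$ by Theorem 2. The middle column follows from Theorem 1.

By (3) and Lemma 2(i), each of the bounds
$$r_2+rT\le CnT^2+\log(1/\delta),\qquad rT^2\le CnT^3+\log(1/\delta)$$
holds with probability at least $1-\delta$. The first column then follows from Theorems 1 and 3. In both columns, when an entry diverges we take $\log(1/\delta)$ to be a small multiple of it.

For the last column, $c(r/n)(K+T^2H)\le M_r\le r\max_e\omega_e$, so Theorem 4 applies. ∎

### 4.5 Proofs of Theorems 5 and 6

We first correct $\mu^x$ for the order preference on each two-site island. For $i\in\mathcal S$, let $Ts_i$ be the time of the first jump at $i$. Let $Z_i$ be the distribution function of $s_i$ under $\mu^x$, evaluated at $s_i$, so that $Z_i$ is uniform on $[0,1]$. We have $\mu^x(m_i\ge2)\le CT$, and given $m_i=1$ the density of $s_i$ is $e^{O(T)}$. Hence $|Z_i-s_i|\le C_1T$ for a constant $C_1$.

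For $e=\{i<j\}\in\mathcal I$, put $\hat\kappa_e=\kappa_{ij}(x,y_i,y_j)$ and $\theta_e=\tanh(\hat\kappa_e/2)$. Define the probability density
$$\rho=\mu^x\prod_{e\in\mathcal I}\{1+\theta_e\operatorname{sgn}(Z_j-Z_i)\}.$$
The factor for $e$ lies in $[c,2]$ and is almost everywhere proportional to $\exp(-\hat\kappa_e\mathbf 1\{Z_j<Z_i\})$.

**Lemma 6.** *For $1\le\alpha\le4$, we have $\log I_\alpha(\pi,\rho)\le C\xi_0$.*

*Proof.* Up to a constant, $\log(\pi/\rho)$ is the sum of the terms (5), except that for each $e\in\mathcal I$ the terms $F_i,F_j$ are replaced by
$$F_e=F_i+F_j+\hat\kappa_e\mathbf 1\{Z_j<Z_i\}.$$
We apply Lemma 2(ii). On any bounded set of sites, the marginal of $\rho$ is at most $C$ times that of $\mu^x$, so the expectations may be estimated under $\mu^x$. By (6), the unchanged terms contribute at most $C(r_2-|\mathcal I|+rT^2+nT^4)$.

Fix $e\in\mathcal I$. Suppose that $m_i=m_j=1$, that $\partial e$ has no jump, and that $|Z_i-Z_j|>2C_1T$. Then the jumps occur in the same order as $Z_i,Z_j$.

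At each of these two jumps, the walks in (4) differ by moving the last step past the changed sites of larger index. This exchanges two neighbours only when $i$ jumps after $j$, and that exchange contributes $-\hat\kappa_e$. The $G$ terms thus cancel the indicator term in $F_e$, leaving $|F_e|\le CT$.

In all cases $|F_e|\le C(m_i+m_j)$. Since $\partial e$ is disjoint from $\mathcal S$, Lemma 3 and the uniformity of $Z_i,Z_j$ show that the remaining paths contribute at most $CT$ to $\mathbb E_{\mu^x}[F_e^2e^{C|F_e|}]$. Summing over $e$ gives $CT|\mathcal I|$. ∎

*Proof of Theorem 5.* Let $\mu^*$ be the product of the single-site marginals of $\rho$. On an island $e=\{i<j\}$, these are $\{1+\theta_e(1-2Z_i)\}\mu_i^x$ and $\{1+\theta_e(2Z_j-1)\}\mu_j^x$. Thus $\log(\rho/\mu^*)$ is a sum of $|\mathcal I|$ bounded terms that are independent under $\rho$.

To find their means, let
$$\varphi(\theta)=\tfrac12\{(1+\theta)\log(1+\theta)+(1-\theta)\log(1-\theta)\}=\sum_{m\ge1}\frac{\theta^{2m}}{2m(2m-1)}.$$
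The mean of the term for $e$ is
$$\varphi(\theta_e)-2\int_0^1\varphi(\theta_ev)\,dv=\sum_{m\ge1}\frac{\theta_e^{2m}}{2m(2m+1)}=1-\tfrac12\log(1-\theta_e^2)-\frac{\operatorname{artanh}\theta_e}{\theta_e}=J(\hat\kappa_e).$$
Hoeffding's lemma gives, for every real $s$,
$$\mathbb E_\rho(\rho/\mu^*)^s\le\exp(s\mathcal J+Cs^2|\mathcal I|).\tag{13}$$
Let $0<s\le1/8$. By Cauchy–Schwarz, Lemma 6 and (13),
$$I_{1+s}(\pi,\mu^*)=\mathbb E_\rho\big[(\pi/\rho)^{1+s}(\rho/\mu^*)^s\big]\le\exp(C\xi_0+s\mathcal J+Cs^2|\mathcal I|).$$

Now let $\mu$ be any product proposal, and let $L$ consist of the smaller site of each two-site island. Put $Y_1=\prod_{l\in L}\mu_l/\mu_l^*$ and $Y_2=\prod_{l\notin L}\mu_l/\mu_l^*$. Under $\rho$, the factors within each product are independent, so $\mathbb E_\rho Y_1=\mathbb E_\rho Y_2=1$. Since $8s\le1$, Hölder's inequality with exponents $2,4,8,8$ gives
$$I_{1-s}(\pi,\mu)=\mathbb E_\rho\big[(\pi/\rho)^{1-s}(\rho/\mu^*)^{-s}Y_1^sY_2^s\big]\le\exp(C\xi_0-s\mathcal J+Cs^2|\mathcal I|).$$
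Lemma 1 now yields $|\log N_{\rm ind}-\mathcal J|\le C(\xi/s+s|\mathcal I|)$. Take $s=\min\{1/8,\sqrt{\xi/|\mathcal I|}\}$. ∎

*Proof of Theorem 6.* Each edge counted by $r_2-|\mathcal I|$ lies in a connected triple of mutated sites. By (3), $\xi_0$ is therefore at most the sum of a bounded local family of functions of the $\beta_i$, with total mean at most $CnT^3$. The proposal $\rho$ is admissible for $N_{\rm split}$, so Lemmas 2(i), 6 and 1 give the upper bound.

For the lower bound, keep the witnesses and the family $\mathcal M$ from the proof of Theorem 1. Redefine $\mathcal G_e$ to require that $x=z$ on $\mathcal N_e$ and that the only ring there is a forcing ring for $(i,b)$. Its conditional probability is at least $cT$.

Apply Proposition 2 with $L=\mathcal S$ to the edges at which $x$ agrees with the witness, $y_i=b$ and $y_j=x_j$. For these edges $u_j=T^2$. As in (10), the supremum of $I_{1/2}(\pi,\mu)^2$ over admissible $\mu$ has mean at most $\prod_{e\in\mathcal M}(1-cT^3\omega_e)\le e^{-cTR}$. Apply Markov's inequality and Lemma 1. ∎

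### 4.6 Model-Specific Constants: the JC69+CpG Model

The JC69+CpG model [6, 10] has contexts $\{i-1,i,i+1\}$, truncated at the ends, and rates
$$q(z,z^{ib})=\tfrac13\lambda^{\mathbf 1_{\rm CG}(z_{i-1},z_i)+\mathbf 1_{\rm CG}(z_i,z_{i+1})}.$$

**Corollary 2.** *Fix $\epsilon$ and a positive $\lambda\ne1$.*

*(i) Consider the island problem of [10], in which $r/2$ consecutive blocks TCAT become TTGT in a background of T's. If $r\to\infty$, $r=o(n)$ and $T=O(r/n)$, then*
$$\log N_{\rm ind}\sim\tfrac12J(\log\lambda)\,r.$$

*(ii) If $x$ is uniform, $y$ is generated by the model, $T\to0$ and $nT^2\to\infty$, then in probability*
$$\frac{\log N_{\rm ind}}{nT^2}\to\frac{(1+\lambda)(11+\lambda)}{192}\,J(\log\lambda).$$

*Proof.* Only consecutive sites have $\kappa\ne0$. For a change $uv\to bb'$ at such sites,
$$\kappa=\{\mathbf 1_{\rm CG}(b,v)-\mathbf 1_{\rm CG}(u,b')\}\log\lambda.$$
In (i) there are $r/2$ two-site islands, each with $\kappa=-\log\lambda$, and $\xi=o(r)$. Theorem 5 gives the claim.

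In (ii), $\mathbb E|\mathcal I|\le CnT^2$ and $\mathbb E\xi_0\le CnT^3$, so it suffices to find the limit of $\mathcal J/(nT^2)$. Discard the terms for which $\mathcal N_e$ has more than two rings. Their total mean is $O(nT^3)$. Each remaining term depends only on the letters and clocks on $\mathcal N_e$, so their sum has variance $O(nT^2)$.

The term for $e$ has mean
$$(1+O(T))\,\frac{T^2}2\,\mathbb E\sum_{b,b'}(q_1+q_2)\,J\big(\log(q_1/q_2)\big),$$
where $q_1,q_2$ are the numerator and denominator in (2) at $z=x$.

Consider an interior pair of consecutive sites with $bv={\rm CG}$. Then $u\ne{\rm C}$, there are three choices of $b'$, and $q_1+q_2=\frac19(1+\lambda)\lambda^{\mathbf 1_{\rm CG}(x_{i-1},u)}$. This case contributes $\frac14\cdot3\cdot\frac{1+\lambda}9\cdot\frac{11+\lambda}{16}$ to the expectation. The disjoint case $ub'={\rm CG}$ contributes the same amount. Sum over pairs and apply Chebyshev's inequality. ∎

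## 5. Conclusion

Under Assumption 1, two local quantities determine the order of the log sample size of the best independent-site proposal. For data generated by the model, widespread order preferences limit bounded sample sizes to $r=O(n^{1/2})$. In that case the sampler of [10] already has the optimal order of log sample size among product proposals. Potential models behave differently: that sampler reaches $n^{2/3}$, and one $a\times a$ eigenvector computation per site extends the range to $n^{3/4}$. By Theorem 2, this last exponent cannot be exceeded when $D=\Theta(n)$.

We have not optimized the dependence of the constants on $k$ and $B$, and the proofs use positive rates and bounded degree. For potential models with $D=\Theta(n)$, our bounds place $\log N_{\rm split}$ between orders $nT^5$ and $nT^4$, and we have not closed this gap.

## Appendix A. Supporting Results

### A.1 Proof of Lemma 1

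The ratio $\hat p/p$ is an average of $N$ independent copies of $w=\pi/\mu$. Subadditivity of $v\mapsto v^{1-s}$ gives $\mathbb E(\hat p/p)^{1-s}\le N^sI_{1-s}$. Hence
$$\Pr(\hat p\ge p/2)\le2^{1-s}N^sI_{1-s}.$$
At $N=N^\star(\mu)$ the left side is at least $3/4$. This proves the first lower bound, and $s=1/2$ gives the second.

The von Bahr–Esseen inequality [14] states that $\mathbb E|\sum_lY_l|^\alpha\le2\sum_l\mathbb E|Y_l|^\alpha$ for independent centred $Y_l$ and $1\le\alpha\le2$. Since $\mathbb E|w-1|^{1+s}\le I_{1+s}+1\le2I_{1+s}$, it gives
$$\Pr(|\hat p/p-1|>\epsilon)\le4\epsilon^{-2}N^{-s}I_{1+s}.$$
This proves the first upper bound. Chebyshev's inequality gives $N^\star(\mu)\le\max\{1,\lceil4\epsilon^{-2}(L^2-1)\rceil\}\le4\epsilon^{-2}L^2$. ∎

### A.2 Proof of Lemma 2

We use the colouring argument of Janson [8]. Split the family into $\chi\le C$ classes, so that members of a class are attached to sites at mutual distance at least 9. The members of each class are independent. By Hölder's inequality,
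$$\log\mathbb E_\rho e^{\alpha\sum_lF_l}\le\frac1\chi\sum_l\log\mathbb E_\rho e^{\alpha\chi F_l}\le\frac1\chi\sum_l\mathbb E_\rho[e^{\alpha\chi F_l}-1].$$
For (i), take $\alpha=1$, use $e^{\chi F_l}-1\le CF_l$, and apply Markov's inequality.

For (ii), we may assume that the claimed bound is finite. By Jensen's inequality, the normalizing constant of $\pi$ is at least $\exp(\sum_l\mathbb E_\rho F_l)$. Therefore
$$\log I_\alpha(\pi,\rho)\le\frac1\chi\sum_l\mathbb E_\rho[e^{\alpha\chi F_l}-1-\alpha\chi F_l].$$
Now use $e^v-1-v\le v^2e^{|v|}$. ∎

### A.3 Proof of Lemma 3

Let $h=\mathbf 1\{i\in\mathcal S\}$. The paths at site $i$ with $l$ jumps have reference measure at most $(aT)^l/l!$ and unnormalized density at most $C^l$. The paths with $h$ jumps have total unnormalized mass at least $cT^h$. Thus
$$\mu(m_i=l)\le C^{l+1}T^{l-h}/l!.$$
Multiply by $e^{\theta l}$ and sum over $l\ge2$. The last claim follows because $m_i=1$ is impossible when $i\notin\mathcal S$. ∎

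### A.4 Proof of Lemma 5

Let $\psi=\sqrt g$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$. The squared distance from $\psi$ to the product functions is $\sum_{l\ge2}\sigma_l^2$. Expanding the square gives
$$\int\{\psi(s,t)\psi(s',t')-\psi(s,t')\psi(s',t)\}^2=2\Big(\sum_l\sigma_l^2\Big)^2-2\sum_l\sigma_l^4\le C\sum_{l\ge2}\sigma_l^2,$$
where the integral is over all four variables. Since $g\ge c$, the integrand is at least $c\mathcal X^2$, with
$$\mathcal X=\log\frac{g(s,t)\,g(s',t')}{g(s,t')\,g(s',t)}.$$
Let $0<v_1<v_2<v_3<v_4<1/2$. By (9),
$$\mathcal X=\begin{cases}\ \ \,\kappa-T\eta(v_3-v_2)&\text{if }(s,t,s',t')=(v_1,v_2,v_3,v_4),\\-\kappa-T\eta(v_3-v_2)&\text{if }(t,s,t',s')=(v_1,v_2,v_3,v_4).\end{cases}$$
The two squares add to $2\kappa^2+2T^2\eta^2(v_3-v_2)^2$. Integrating over $v_1,\dots,v_4$ proves the lemma. ∎
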